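# Longer Preprocessing Can Make Muon Fail on Transformers for Next-Token Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon maximizes the spectral margin of softmax attention when the output matrix is first trained for $T$ steps and the attention step size lies below a threshold depending on $T$ (Wu, Yang, Huang and Li, 2026). The known threshold is $\exp(-\Omega(\sqrt T))$. We show that, under the three data assumptions used in that proof, the best possible threshold is $T^{-1/4}$ up to a factor $\sqrt{\log T}$. For each momentum parameter, we construct one separable dataset on which every initial step size between $CT^{-1/4}\sqrt{\log T}$ and $1$ makes Muon attend to wrong tokens forever. Conversely, step sizes below $cT^{-1/4}$ succeed on every dataset. Frobenius normalized updates succeed with a step size independent of $T$. The hard dataset is not closed under prefixes. On a prefix closed dataset with three tokens, we show that Muon with positive momentum needs $\widetilde\Theta(\sqrt T)$ attention steps at its best initial step size.

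## 1 Introduction

A Transformer (Vaswani et al., 2017) predicts the next token by selecting tokens from its context and mapping them to output logits. The two parts interact during training. Larger output logits give more confident predictions, and they also make the loss more sensitive to the attention scores.

Muon (Jordan et al., 2024) is now widely used to train these models. With momentum parameter $\beta\in[0,1)$ and step sizes $\eta_t$, its update is

$$M_t=\beta M_{t-1}+(1-\beta)\nabla\mathcal L(W_t),\qquad W_{t+1}=W_t-\eta_t\operatorname{polar}(M_t),\tag{1}$$

where $\operatorname{polar}(U\Sigma V^\top)=UV^\top$ for a compact singular value decomposition.

Wu et al. (2026) analyze Muon on a one-layer Transformer in two phases. Phase I trains the output matrix for $T$ steps. Phase II freezes it and trains attention with $\eta_t=\eta_0(t+1)^{-1/2}$. They prove that, for every large $T$, the normalized spectral margin converges to its maximum whenever $\eta_0\le\bar\eta_T$. Their $\bar\eta_T$ is exponentially small in $\sqrt T$, whereas their experiments use $\eta_0$ of order one. For linear classifiers no restriction on $\eta_0$ is needed (Fan et al., 2025). This raises the following question:

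> *Does a better trained output matrix force Muon to take smaller attention steps, and by how much?*

**Contributions.** We determine the dependence on $T$ up to logarithmic factors.

- We construct a fixed dataset on which Muon fails permanently once $\eta_0\ge CT^{-1/4}\sqrt{\log T}$. Hence every fixed $\eta_0\in(0,1]$, however small, fails after sufficiently long preprocessing. The proof shows that Muon on orthonormal tokens can simulate sign descent with momentum on arbitrary rational features.
- We prove that $\eta_0\le cT^{-1/4}$ always suffices. The resulting iteration count $\widetilde O(\sqrt T)$ is optimal up to logarithms for every $\beta>0$.
- We prove that Frobenius normalization admits a threshold independent of $T$, with the same data, output matrix, and momentum. The failure is therefore caused by orthogonalization.

## 2 Preliminaries

**Notations.** We write $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$, $y^+=\max\{y,0\}$, and $\operatorname{sgn}(0)=0$. The spectral and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. Positive constants $c,C$ may change from line to line. They may depend on the dataset and $\beta$, but never on $T$, $\eta_0$, or $t$.

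**Next-token prediction.** The vocabulary $\mathcal V$ consists of $K\ge2$ orthonormal vectors. Muon commutes with isometries, so we take them to be the standard basis of $\mathbb R^K$. A dataset is a list of $N$ samples, possibly with repetitions, each consisting of a context and a next token. The last token $q_n$ of context $n$ is its query, and $\#_n(x)$ counts the occurrences of $x$ in that context.

For a permutation $h$ of $\mathcal V$, the dataset contains the samples $([x],h(x))$ for all $x\in\mathcal V$. The *correct token* $x_n^\star$ is the preimage of the next token under $h$.

**Architecture.** The attention matrix $W$ gives token $x$ the score $x^\top Wq_n$ and the total weight

$$a_{n,x}=\frac{\#_n(x)\exp(x^\top Wq_n)}{\sum_z\#_n(z)\exp(z^\top Wq_n)}.$$

The model outputs $\operatorname{softmax}(W^{\rm out}a_n)$.

**Algorithm.** Phase I trains $W^{\rm out}$ from zero on the $K$ single token samples, using $T$ Muon steps of sizes $\eta_{1,0}(s+1)^{-1/2}$ with $\eta_{1,0}$ fixed. Wu et al. (2026, Lemma B.1) prove that the result is

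$$W^{\rm out}x=\Delta\,(h(x)-\mathbf 1/K),\qquad \Delta=\eta_{1,0}\sum_{s=1}^Ts^{-1/2}=\Theta(\sqrt T).$$

This is the only result we import. Phase II runs (1) from $W_0=M_{-1}=0$ with $\eta_t=\eta_0(t+1)^{-1/2}$. The cumulative step $S_t=\sum_{r<t}\eta_r$ satisfies $\eta_0\sqrt t\le S_t\le2\eta_0\sqrt t$ and $\|W_t\|_{\rm op}\le S_t$.

**Loss.** In Phase II, the next token $h(x)$ receives probability $p_{n,x}$, where $p_n=\operatorname{softmax}(\Delta a_n)$. The sample loss is $\ell_n=-\log p_{n,x_n^\star}$, and $\mathcal L=N^{-1}\sum_n\ell_n$. Perfect attention gives the loss $\ell^\star=\log(1+(K-1)e^{-\Delta})$.

## 3 Main Results

We state the assumptions, then the counterexample, and then the matching convergence theorem. The iteration cost and the comparison with Frobenius updates follow.

Let $\mathcal I$ be the set of pairs $(n,x)$ such that $x\ne x_n^\star$ occurs in context $n$, and suppose that $\mathcal I\neq\varnothing$. Put

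$$A_{n,x}=(x_n^\star-x)q_n^\top,\qquad \rho(W)=\min_{(n,x)\in\mathcal I}\langle W,A_{n,x}\rangle.$$

We use the three assumptions of Wu et al.

**Assumption 1.** Every context contains its correct token.

**Assumption 2.** $\#_n(x_n^\star)\ge\#_n(x)$ for all $n$ and $x$.

**Assumption 3.** Some matrix $W$ has $\rho(W)>0$.

Let $\gamma=\max_{\|W\|_{\rm op}\le1}\rho(W)$, which lies in $(0,\sqrt2]$. Define $\operatorname{gap}(W)=\gamma-\rho(W)/\|W\|_{\rm op}$ and $\operatorname{gap}(0)=\gamma$. Theorem 2 of Wu et al. gives $\operatorname{gap}(W_t)=O(\log t/\sqrt t)$ for $\eta_0\le\bar\eta_T$, and the threshold constructed there satisfies $\bar\eta_T\le e^{-\Delta}$.

### 3.1 Above the Threshold: Permanent Selection of Wrong Tokens

**Theorem 1.** *For every $\beta\in[0,1)$, there are a dataset satisfying Assumptions 1–3 and constants $\sigma,C,\Delta_0>0$ such that the following statements hold whenever*

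$$\Delta\ge\Delta_0,\qquad C\sqrt{\frac{\log\Delta}{\Delta}}\le\eta_0\le1 .$$

**(i) Normalized spectral margin.** *For every $t\ge1$, we have $W_t\neq0$ and $\rho(W_t/\|W_t\|_{\rm op})\le-\sigma$.*

**(ii) Training loss.** *In some training context, the correct token has attention weight at most $e^{-\sigma\eta_0\sqrt t}$ for all $t$, and the probability of the next token has limit superior at most $e^{-\Delta/2}$. Consequently,*

$$\liminf_{t\to\infty}\mathcal L(W_t)\ge\frac{\Delta}{2N},\qquad\text{although}\quad\mathcal L(W_0)\le\log K.$$

The dataset does not depend on $T$ or $\eta_0$. At a fixed step size, the eventual training loss thus grows like $\sqrt T$, while the best attainable loss $\ell^\star$ tends to zero.

**Remark 1.** The dataset in Theorem 1 is extremely large, and it is not closed under prefixes. Wu et al. adopt prefix closure as a standing convention, but none of their proofs uses it. The convention is restrictive: with Assumptions 1 and 3, it forces each sentence to be determined by its first token. We do not know whether permanent failure occurs in that smaller class. Theorems 2–4 all apply within it.

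### 3.2 Below the Threshold: Convergence Uniform in the Preprocessing Length

**Theorem 2.** *Suppose that Assumptions 1–3 hold, and fix $\beta\in[0,1)$. There are $c,C,\Delta_0>0$ such that the following statements hold whenever $\Delta\ge\Delta_0$ and $0<\eta_0\le c\Delta^{-1/2}$.*

**(i) Training loss.** *$\mathcal L(W_t)\to\ell^\star$.*

**(ii) Normalized spectral margin.** *For every $t\ge1$,*

$$\operatorname{gap}(W_t)\le C\,\frac{1+\log t}{\eta_0\sqrt t}.$$

Together, the two theorems show that the largest valid threshold for the dataset of Theorem 1 lies between $cT^{-1/4}$ and $CT^{-1/4}\sqrt{\log T}$.

The exponent has a simple origin. The gradient changes on the scale $1/\Delta$ in the scores. The step size exceeds this scale for about $\eta_0^2\Delta^2$ iterations, during which the iterates can travel a distance of order $\eta_0^2\Delta$. Theorem 2 keeps this distance small. Theorem 1 shows that Muon can spend all of that time moving in a wrong direction.

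**Iteration Cost of Preprocessing.** With $\eta_0=c\Delta^{-1/2}$, Theorem 2 keeps the gap below any fixed constant after $O(\Delta\log^2\Delta)$ iterations. No initial step size does essentially better.

**Theorem 3.** *There is a prefix closed dataset with $K=3$, satisfying Assumptions 1–3, with the following property. For every $\beta\in(0,1)$ there are $c,\Delta_0>0$ such that, for all $\Delta\ge\Delta_0$ and all $\eta_0>0$, some $t\ge c\Delta$ has $\operatorname{gap}(W_t)\ge c$.*

**Comparison with Frobenius Updates.** Replace $\operatorname{polar}(M_t)$ by $M_t/\|M_t\|_F$ in Phase II, with a zero step when $M_t=0$. Let $\gamma_F=\max_{\|W\|_F\le1}\rho(W)$.

**Theorem 4.** *Suppose that Assumptions 1–3 hold, and fix $\beta\in[0,1)$. There are $c,\Delta_0>0$ such that, for all $\Delta\ge\Delta_0$ and $0<\eta_0\le c$, the Frobenius iterates satisfy $\mathcal L(W_t)\to\ell^\star$ and $\rho(W_t)/\|W_t\|_F\to\gamma_F$.*

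## 4 Related Work

**Transformers and NTP.** Tarzanagh et al. (2023) and Li et al. (2024) study maximum margin token selection, including convergence to locally optimal tokens. Huang et al. (2024) analyze the two phase procedure for normalized gradient descent with a constant step size. They assume that no token is both correct and wrong for the same query, and they use no momentum. Theorem 4 needs neither restriction. The closest work is Wu et al. (2026), whose model and loss sublevel set argument we use.

**Muon.** Parshakova et al. (2026) observe that Muon on diagonal matrices is sign descent with momentum. Adapting an example of Karimireddy et al. (2019), they show that it can fail on convex Lipschitz functions. Lai et al. (2026) obtain failure for every fixed momentum and almost every initialization. Their proof, like ours, chooses a parameter outside a countable set of coincidences.

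**Maximum Margin Theory.** Fan et al. (2025) prove spectral margin convergence of Muon for linear classifiers, and Gronich and Vardi (2026) treat homogeneous networks. Our upper bounds follow Fan et al. and Wu et al. in controlling the gradient, the curvature, and the momentum error by one proxy function. Our proxy retains the output error probability, which removes a factor $e^{\Delta}$.

*In comparison* with the earlier counterexamples, our objective is a smooth cross entropy loss for every $T$, with orthonormal tokens and zero initialization. It resembles a nonsmooth function for only finitely many steps, and a second mechanism, specific to softmax attention, makes the failure permanent.

## 5 Conclusion and Future Work

Under Assumptions 1–3, the worst case step size threshold of two phase Muon is $\widetilde\Theta(T^{-1/4})$, while Frobenius normalization has a constant threshold. It remains open to remove the factor $\sqrt{\log T}$, to find a small or prefix closed example of permanent failure, and to treat finite Newton–Schulz iterations.

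## References

- C. Fan, M. Schmidt, C. Thrampoulidis. Implicit bias of spectral descent and Muon on multiclass separable data. arXiv:2502.04664, 2025.
- E. Gronich, G. Vardi. The implicit bias of Adam and Muon on smooth homogeneous neural networks. arXiv:2602.16340, 2026.
- R. Huang, Y. Liang, J. Yang. Non-asymptotic convergence of training transformers for next-token prediction. arXiv:2409.17335, 2024.
- K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
- S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.
- L. Lai, T. Lin, J. Zhang. Nonsmooth optimization via orthogonalized momentum. arXiv:2609.13677, 2026.
- Y. Li, Y. Huang, M. E. Ildiz, A. S. Rawat, S. Oymak. Mechanics of next token prediction with self-attention. arXiv:2403.08081, 2024.
- T. Motzkin, I. Schoenberg. The relaxation method for linear inequalities. Canadian Journal of Mathematics, 1954.
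- K. Nyberg. Perfect nonlinear S-boxes. EUROCRYPT, 1991.
- T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos, R. M. Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.
- D. A. Tarzanagh, Y. Li, X. Zhang, S. Oymak. Max-margin token selection in attention mechanism. arXiv:2306.13596, 2023.
- A. Vaswani et al. Attention is all you need. NeurIPS, 2017.
- S. Wu, Y. Yang, G. Huang, S. Li. Theoretical analysis of Muon on Transformers for next-token prediction. arXiv:2611.04465, 2026.

## A Proofs of the main results

### A.1 Attention and loss identities

Fix a sample, omit its index, and mark its correct token by the subscript $\star$. Put

$$P=1-p_\star,\qquad b=1-a_\star,\qquad\kappa=\max_z(a_z-a_\star)\ge0,$$

$$\xi=\sum_zp_z(a_\star-a_z),\qquad H=P-\xi=\sum_{z\ne x^\star}p_z(b+a_z).$$

Let $\Delta g_x$ be the derivative of $\ell$ with respect to the score of $x$. The chain rule gives

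$$g_x=a_x\bigl(p_x-\mathbf 1\{x=x^\star\}+\xi\bigr).\tag{A.1}$$

**Lemma A.1.** *The following statements hold.*

1. *$|\xi|\le P$, $\ |g_x|\le2a_xP$, $\ \sum_{x\ne x^\star}g_x=-g_\star=a_\star H$, and $Pb\le H\le2Pb$.*
2. *$-\kappa P\le\xi\le K/\Delta$.*
3. *$\Delta\kappa\le\ell\le\log K+\Delta\kappa$ and $\ell\le Ke^{-\Delta+2\Delta b}$.*
4. *$\Delta e^{-\Delta}b\le\ell-\ell^\star\le\Delta H$.*

*Proof.* Part 1 and the lower bound in part 2 follow from the definitions. The upper bound in part 2 follows from $p_z\le e^{-\Delta(a_\star-a_z)}$ and $ye^{-\Delta y}\le1/\Delta$. Part 3 follows from $\ell=\log\sum_ze^{\Delta(a_z-a_\star)}$.

This last expression is convex in $a$ and equals $\ell^\star$ at $a=x^\star$. Its tangent plane there gives $\ell-\ell^\star\ge K\Delta b/(e^\Delta+K-1)$. Its tangent plane at $a$ gives $\ell-\ell^\star\le\Delta H$. This proves part 4, as in Lemma B.6 of Wu et al. ∎

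### A.2 Failure: proof of Theorem 1

**Proof overview.** We first reduce Muon to sign descent with momentum on features of our choice. One feature coordinate $u$ lowers the correct token of a context, and we prove that $u$ increases at every step.

While $\Delta\eta_t$ is large, the force on $u$ comes from a context with many competing wrong tokens. Only recent leaders are pushed down, and the others rise at full speed, so this context stays misclassified. Afterward, two contexts that disagree about a pair of tokens supply a force of about $e^{-u}/\Delta$, against a restoring force of about $e^{-2u}$. The former dominates if $u$ has passed a multiple of $\log\Delta$ by then.

#### Simulating sign descent

Consider finitely many *types* $j$ with distinct features $\phi_j\in\mathbb Q^m$. A *template* is a word in the types followed by one query symbol $q$, together with a correct type occurring in the word. Given scores $s_j$ and $s_q$, we compute $a,p,g$ for a template as for a context over $K$ tokens.

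For a list of templates, define the forces and their momenta by

$$f_l=-\sum_{\text{templates}}\sum_jg_j\phi_{jl}\quad(1\le l\le m),\qquad f_q=-\sum_{\text{templates}}g_q,\qquad\mu_{\cdot,t}=\sum_{r\le t}\beta^{t-r}f_{\cdot,r}.$$

Call the list *admissible* if every correct type is a most frequent symbol of its template, and one linear order of the symbols puts the correct type first in every template.

**Lemma A.2.** *Given the features and $\epsilon>0$, there are $K$, $\Lambda>0$, and $\sigma\in(0,\epsilon]$ with the following property. Every admissible list yields a dataset over $K$ tokens that satisfies Assumptions 1–3 and consists of the single token samples and copies of all the templates. For every $\Delta$ and $\eta_0$, Muon gives all copies the same scores $s_j(t),s_q(t)$. These start at zero and satisfy the following.*

1. *$|s_j(t+1)-s_j(t)-\sigma\eta_t\langle\phi_j,d_t\rangle|\le\epsilon\sigma\eta_t$ for all $j$, for some $d_t\in\{0,\pm\frac12,\pm1\}^m$.*
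2. *$d_{l,t}=\operatorname{sgn}\mu_{l,t}$ whenever $|\mu_{l,t}|>\Lambda|\mu_{q,t}|$.*
3. *$|s_q(t+1)-s_q(t)|\le\eta_t$. If $\mu_{q,t}<0$, then $s_q(t+1)\le s_q(t)-\eta_t/2$.*

*Proof.* Choose a positive integer $r_0$ such that all $r_0\phi_{jl}$ are even integers, and an even integer $r_1\ge\max\{8,\max_{j,l}|r_0\phi_{jl}|\}$. Split $D=mr_1$ indices into $m$ blocks of size $r_1$. Call the elements $\alpha$ of the group $\{\pm1\}^D$ *colors*. Let $\mathcal Y_j$ be the set of colors whose vector of block sums is $r_0\phi_j$. These sets are nonempty and disjoint. For an index set $A$, put $\chi_A(\alpha)=\prod_{i\in A}\alpha_i$.

We use the finite field construction of vectorial bent functions (Nyberg, 1991). Let $n\ge2^D$ be a power of two. For each index set $B$ with $|B|\ge2$, fix a surjective homomorphism $\pi_B:(\mathbb F_n,+)\to\ker\chi_B$. Let $\Omega$ be the set of tuples $(\omega_B)_{|B|\ge2}$ over $\mathbb F_n$, and let $\mathcal U=\{\pm1\}^D\times\Omega$. Give the pair $(\alpha,\omega),(\alpha',\omega')$ the color

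$$\alpha\alpha'\prod_B\pi_B(\omega_B\omega'_B).$$

This coloring is symmetric, and each color appears $|\Omega|$ times in each column.

Let $C_A$ be the $\mathcal U\times\mathcal U$ matrix obtained by applying $\chi_A$ to the colors. It is the Kronecker product of $\chi_A\chi_A^\top$ and the $n\times n$ matrices $[\chi_A(\pi_B(ii'))]_{i,i'\in\mathbb F_n}$. Such a factor is the all ones matrix if $A\in\{\varnothing,B\}$. Otherwise $\chi_A\circ\pi_B$ is a nontrivial additive character, and the factor is symmetric with square $nI$.

Hence $C_AC_{A'}=0$ for $A\ne A'$, and the nonzero eigenvalues of $C_A$ have a common modulus $\lambda_A$ depending only on $|A|$. Moreover,

$$\lambda_A=\lambda:=2^D\sqrt{|\Omega|}\quad\text{if }|A|=1,\qquad\lambda_A\ge\sqrt n\,\lambda\quad\text{otherwise}.$$

The vocabulary is two disjoint copies of $\mathcal U$, with any permutation $h$. A token has type $j$ for a query if they lie in different copies and their color is in $\mathcal Y_j$. For every query, every choice of one token of each type, and every template in the list, include the resulting sample. Add the single token samples. Assumptions 1 and 2 are immediate. Scoring each token by the position of its symbol in the linear order gives Assumption 3.

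Suppose inductively that all iterates so far have constant diagonal, and that their entries between the two copies depend only on the block sums of the color. Up to a positive factor independent of $t$, each negative gradient is then

$$\begin{pmatrix}f_qI&F\\F&f_qI\end{pmatrix}.$$

Here $F$ has entry $-\sum_{\text{templates}}g_j/(|\mathcal Y_j||\Omega|)$ at colors in $\mathcal Y_j$, and zero at colors of no type.

Fourier expansion gives $F=\sum_A\widehat F_AC_A$, with coefficients invariant under permutations within blocks. For $i$ in block $l$, the mean of $\alpha_i$ over $\mathcal Y_j$ is $r_0\phi_{jl}/r_1$. Thus $\lambda\widehat F_{\{i\}}=f_l/\Lambda$, where $\Lambda=r_1|\mathcal U|/(r_0\lambda)$. It follows that $-M_t$ is a positive multiple of

$$\mu_qI+\sum_A\widehat\mu_AX_A,\qquad X_A=\frac1{\lambda_A}\begin{pmatrix}0&C_A\\C_A&0\end{pmatrix},\qquad\widehat\mu_{\{i\}}=\frac{\mu_l}\Lambda .$$

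The $X_A$ are symmetric, annihilate one another, and have eigenvalues in $\{0,\pm1\}$. The polar factor of a symmetric matrix is its matrix sign, so

$$\operatorname{polar}(-M_t)=\operatorname{sgn}(\mu_q)\Bigl(I-\sum_AX_A^2\Bigr)+\sum_A\bigl(d_A'X_A^2+d_AX_A\bigr),\qquad d'_A\pm d_A=\operatorname{sgn}(\mu_q\pm\widehat\mu_A).$$

Set $d_{l,t}=d_{\{i\}}$ for $i$ in block $l$. This gives statement 2.

Each $X_A^2$ is block diagonal with constant diagonal $|\mathcal U|/\lambda_A^2$. These constants sum to at most $D2^{-D}+1/n\le1/4$. The polar factor therefore has constant diagonal within $1/2$ of $\operatorname{sgn}\mu_q$, which gives statement 3.

Its entry between the copies at color $\alpha$ is $\sum_Ad_A\chi_A(\alpha)/\lambda_A$. This depends only on the block sums, which closes the induction. For $\alpha\in\mathcal Y_j$, it is within $2^D/(\sqrt n\lambda)$ of $(r_0/\lambda)\langle\phi_j,d_t\rangle$. Statement 1 follows with $\sigma=r_0/\lambda$ and $n$ large. ∎

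The next lemma bounds the overshoot of a sequence that reacts with a delay.

**Lemma A.3.** *For every integer $\tau\ge1$ there is $C_\tau\ge1$ with the following property. Let $\zeta_r$ be any positive multiple of $(r+1)^{-1/2}$, and let $y_0\ge0$. For all $r<t$, suppose that $y_{r+1}\ge y_r-4\zeta_r$, and that $y_{r+1}\ge y_r+\zeta_r/4$ whenever $r\ge\tau$ and $y_{r-\tau+1},\dots,y_r<0$. Then $y_t\ge-C_\tau\zeta_t$.*

*Proof.* Let $t-n$ be the last time up to $t$ at which $y\ge0$. Since $\zeta_{t-n}\le\sqrt{n+1}\,\zeta_t$, we have $y_t/\zeta_t\ge-4\tau\sqrt{n+1}+(n-\tau)^+/4$. This is bounded below uniformly in $n$. ∎

#### The dataset

We choose the parameters in the following order. First fix positive integers $k,\tau,L$ with

$$k\ge\max\Bigl\{100\tau,\frac{200}{1-\beta}\Bigr\},\qquad\beta^\tau\le\frac{1-\beta}{240k^4},\qquad L\ge\max\{k^2,10C_\tau\}.$$

This is possible with $\tau=O(\log k)$.

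Let $\mathcal A$ be the set of weighted averages

$$\frac{\sum_{n=r}^{r'-1}e_n(n+1)^{-1/2}}{\sum_{n=r}^{r'-1}(n+1)^{-1/2}},\qquad0\le r<r'\le r+2L,\quad e_n\in\tfrac12\mathbb Z\cap[-2,2].$$

It is a finite union of convergent sequences indexed by $r$, so its closure is countable and nowhere dense. We can therefore choose rationals $\theta_1,\dots,\theta_k$ and $\delta\in(0,0.01]$ with

$$1\le100\,\theta_i\le1+\frac1{16k},\qquad\operatorname{dist}(\theta_i-\theta_j,\mathcal A)\ge3\delta\quad(i\ne j).\tag{A.2}$$

Put $\Gamma=16k\log k/\delta$. Choose a rational $0<\nu\le1/(2C_\tau\Gamma)$, and let $\epsilon=\min\{\nu/2,\delta/4,1/(8L)\}$.

Denote the standard basis of $\mathbb Q^{k+2}$ by $w_1,\dots,w_k,u,v$. The types and their features are

$$\phi_o=0,\qquad\phi_{x_0}=-\sum_jw_j,\qquad\phi_{x_i}=w_i-k^{-2}\sum_jw_j-\theta_iu\quad(1\le i\le k),$$

$$\phi_{y_\pm}=\pm\nu v,\qquad\phi_{z_1}=-u,\qquad\phi_{z_2}=-2u.$$

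Lemma A.2 now fixes $K,\Lambda,\sigma$. Put $J=3\Lambda/(1-\beta)$. In the following templates, exponents denote repetition.

| Template | Word | Correct type | Multiplicity |
|---|---|---|---|
| $\mathsf A$ | $o^Rx_1^R\cdots x_k^R\,q$ | $o$ | $N_1$ |
| $\mathsf B_0$ | $o^Rx_0^R\,q$ | $o$ | $N_1$ |
| $\mathsf B_i$, $1\le i\le k$ | $o^{2R}x_i^R\,q$ | $o$ | $kN_1$ |
| $\mathsf V$ | $z_2^Ry_+^Ry_-^R\,q$ | $z_2$ | $N_2$ |
| $\mathsf F$ | $y_+^Ry_-^Rz_1^R\,q$ | $y_+$ | $N_2$ |
| $\mathsf Q$ | $z_2\,q$ | $z_2$ | $1$ |

The order $o,x_0,\dots,x_k,z_2,y_+,y_-,z_1,q$ shows that the list is admissible. We take $N_2$, then $N_1$, then $R$, then $\Delta_0$ sufficiently large. Throughout, we assume that

$$\Delta\ge\Delta_0,\qquad\frac{4\Gamma\log\Delta}{\sigma^2\Delta}\le\eta_0^2\le1.\tag{A.3}$$

With $\Phi_i=N_1g^{\mathsf A}_{x_i}+kN_1g^{\mathsf B_i}_{x_i}$ for $1\le i\le k$, the forces are

$$\begin{aligned}f_{w_i}&=-\Phi_i+k^{-2}\textstyle\sum_j\Phi_j+N_1g^{\mathsf B_0}_{x_0},\\ f_u&=\textstyle\sum_i\theta_i\Phi_i+N_2(g^{\mathsf F}_{z_1}+2g^{\mathsf V}_{z_2})+2g^{\mathsf Q}_{z_2},\\ f_v&=-\nu N_2(g^{\mathsf V}_{y_+}-g^{\mathsf V}_{y_-}+g^{\mathsf F}_{y_+}-g^{\mathsf F}_{y_-}).\end{aligned}$$

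Write $\zeta_t=\sigma\eta_t\le\epsilon$ and $Z_t=\sigma S_t$. By (A.3), $\Delta\zeta_0$ is arbitrarily large when $\Delta_0$ is large.

Call $t$ *regular* if $d_{u,r}=1$ for all $r<t$. We will show that every time is regular. At regular times, Lemma A.2 gives

$$|s_o|,\ \ |s_{y_\pm}|,\ \ |s_{z_1}+Z_t|,\ \ |s_{z_2}+2Z_t|\ \le\ Z_t/100.\tag{A.4}$$

#### Estimates along the trajectory

The template $\mathsf Q$ keeps the query token out of the other contexts.

**Lemma A.4.** *At every regular time, $|f_q|\le3$ and*

$$|f_q|+|g^{\mathsf Q}_{z_2}|\le C\exp(-1.9Z_t+C\Delta\eta_t).$$

*In each template other than $\mathsf Q$, the ratio $a_q/a_o$ or $a_q/a_{y_+}$, whichever is defined, is at most $e^{C_1-1.9Z_t}/R$. Here $C_1$ is the constant of Lemma A.3 for $\tau=1$.*

*Proof.* The constants in this proof do not depend on $R$. Let

$$m_t=s_{z_2}(t)-s_q(t),\qquad\Psi(m)=m+\Delta\tanh(m/2),\qquad\bar m_t=\Psi^{-1}(1.9Z_t)\ge0.$$

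We prove by induction that $m_t\ge\bar m_t-C_1\eta_t$. Suppose this holds through time $t$. Then $m\ge-C_1$ at these times, and (A.4) gives the stated ratio bound.

The templates other than $\mathsf Q$ therefore contribute at most $Ce^{-1.9Z_t}/R$ in absolute value to $f_{q,t}$. The same holds for $\mu_{q,t}$, because $Z_t-Z_{t-r}\le\epsilon r$ and $\beta e^{2\epsilon}<1$. In particular, $|f_q|\le3$.

In $\mathsf Q$, we have $g_q=-g_{z_2}=a_{z_2}H>0$ and $p_q\le P\le Kp_q$. Also, $p_q$ lies between $1/K$ and $1$ times $e^{-\Delta\tanh(m^+/2)}$, and $ce^{-m^+}\le a_{z_2}a_q\le e^{-m^+}$. Lemma A.1(1) gives

$$c\,e^{-\Psi(m_t^+)}\le g_q^{\mathsf Q}\le C\,e^{-\Psi(m_t^+)}.$$

If $m_t<\bar m_t$, then $g_q^{\mathsf Q}\ge ce^{-1.9Z_t}$, so $\mu_{q,t}<0$ for large $R$. Since $\Psi^{-1}$ is $1$-Lipschitz, $m-\bar m$ then increases by at least $\eta_t/2-5\zeta_t\ge\eta_t/4$. It never decreases by more than $2\eta_t$. Lemma A.3 closes the induction.

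Finally, $\Psi(m_t^+)\ge1.9Z_t-(1+\Delta)C_1\eta_t$, which gives the remaining bound. ∎

Consequently, at regular times,

$$|\mu_{l,t}|>J\quad\Longrightarrow\quad d_{l,t}=\operatorname{sgn}\mu_{l,t}.\tag{A.5}$$

For $1\le i\le k$, write $s_i=s_{x_i}-s_o$. Lemma A.2 gives

$$|s_i(t+1)-s_i(t)-\zeta_td_{w_i,t}|\le0.04\,\zeta_t.\tag{A.6}$$

The templates $\mathsf B_i$ bound these scores from above.

**Lemma A.5.** *At every regular time, $s_i\le1$ for all $i$. With $\bar a=\sum_ia_{x_i}$ and $P$ evaluated in $\mathsf A$,*

$$\sum_i\Phi_i\ge\frac{N_1\bar aP}{4k},\qquad\sum_i\theta_i\Phi_i\ge\frac{N_1\bar aP}{800k}.$$

*If $\max_is_i\ge0$, then $\bar aP\ge1/5$.*

*Proof.* In $\mathsf B_i$, for $0\le i\le k$, we have $a_q\le a_o$. Hence (A.1) gives

$$g_{x_i}^{\mathsf B_i}\ge a_{x_i}p_{x_i}(1+a_o-a_{x_i})\ge2a_{x_i}a_op_{x_i}\ge0.\tag{A.7}$$

By Lemma A.1(1), $|f_{w_i}+kN_1g^{\mathsf B_i}_{x_i}|\le7N_1$. In particular, $|f_{w_i}|\le3kN_1$.

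Suppose that $\log2\le s_i\le1$. In $\mathsf B_i$, we then have $1\le a_{x_i}/a_o\le e/2$. For large $R$ and $\Delta$, this gives $a_{x_i}a_o\ge1/5$ and $p_{x_i}\ge1/3$, so $g_{x_i}^{\mathsf B_i}\ge1/20$. Therefore

$$\mu_{w_i}\le N_1\Bigl(-\frac k{20}+\frac7{1-\beta}\Bigr)\le-3N_1<-J,$$

and $s_i$ decreases. A single step cannot cross $[\log2,1]$, so $s_i\le1$ by induction.

In $\mathsf A$, it follows that $a_o\ge1/(3k)$. Summing (A.1) gives

$$\sum_ig^{\mathsf A}_{x_i}=(1-\bar a)\sum_ia_{x_i}p_{x_i}+\bar a(a_oP-a_qp_q)\ge\bar aP(a_o-a_q)\ge\frac{\bar aP}{4k}.$$

Both stated bounds now follow from (A.2), (A.7), and $\sum_i|g^{\mathsf A}_{x_i}|\le2\bar aP$. If some $s_i\ge0$, then $\bar a\ge2/5$ and $P\ge1/2$. ∎

The next lemma is the main step. Muon does not classify $\mathsf A$ correctly while its steps are large compared with $1/\Delta$.

**Lemma A.6.** *At every regular time $t$ with $\Delta\zeta_t\ge\Gamma$, we have $\max_is_i(t)\ge0$.*

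*Proof.* The claim holds at time zero. Fix $t\ge1$ and assume it at all earlier times. Call $i$ a *leader* at time $r\ge1$ if $s_i(r)\ge\max_js_j(r)-\delta\zeta_r$. There are no leaders at time zero. Call $i$ *free* at time $r$ if it is not a leader and $s_i(r)\le1/2$.

*Free indices rise.* We claim that $f_{w_i,r}\ge N_1/(40k^3)$ if $i$ is free at $r<t$. Since $s_i\le1/2<\log2$, we have $g_{x_i}^{\mathsf B_i}\le2Ke^{-\Delta/20}$. At $r=0$, the claim follows from $g^{\mathsf A}_{x_i}\le2/k$ and from $g^{\mathsf B_0}_{x_0}\ge1/20$, which holds by (A.7).

For $r\ge1$, the largest attention weight in $\mathsf A$ belongs to some $x_j$ and is at least $1/(k+2)$. It exceeds $a_{x_i}$ by at least $\delta\zeta_r/(4k)$. Thus $p_{x_i}\le e^{-\delta\Gamma/(4k)}=k^{-4}$, and Lemma A.1(2) gives $g_{x_i}^{\mathsf A}\le k^{-4}+K/\Delta$. Lemma A.5 gives $k^{-2}\sum_j\Phi_j\ge N_1/(20k^3)$. The claim follows for large $\Delta$.

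If $i$ is free at all nonnegative times in $(r-\tau,r]$, we conclude that

$$\mu_{w_i,r}\ge\frac{N_1}{40k^3}-\frac{3kN_1\beta^\tau}{1-\beta}\ge\frac{N_1}{80k^3}>J,\qquad\text{so}\quad d_{w_i,r}=1.\tag{A.8}$$

For $r<t$, an index with $s_i(r)+\delta\zeta_r<0$ is free. Applying Lemma A.3 to this sequence gives

$$s_i(r)\ge-2C_\tau\zeta_r\qquad(r\le t).\tag{A.9}$$

*Ties are rare.* Let $i\ne j$ and $0\le r<r'\le t$, with $r'-r\le2L$. Since $d_u=1$ at these steps, $s_i-s_j$ changes between $r$ and $r'$ by

$$\sum_{n=r}^{r'-1}\zeta_n\bigl(d_{w_i,n}-d_{w_j,n}-(\theta_i-\theta_j)+e_n'\bigr),\qquad|e'_n|\le2\epsilon.$$

By (A.2), the absolute value is at least $(3\delta-2\epsilon)\zeta_r>2\delta\zeta_r$. Hence $i$ and $j$ cannot both be leaders at both times. Taking $r=0$ also shows that the leader is unique at each positive time up to $\min\{t,2L\}$.

*Counting.* Suppose first that $t\le2L$. All scores stay below $1/2$, since $\zeta_r\le1/(8L)$. By (A.8), at most $\tau$ indices have $d_{w_i,r}\ne1$ at any step $r<t$. By (A.6), $\sum_is_i$ increases by at least $(0.96k-2\tau)\zeta_r>0$ at that step. Thus $\sum_is_i(t)>0$.

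Now let $t>2L$. If some $s_i$ exceeds $1/2$ during $[t-2L,t]$, then $s_i(t)>0$ by (A.6). Otherwise, every nonleader in this window is free. Let $n_r$ be the number of leaders at time $r$. Each pair leads together at most once in the window, so

$$\sum_{r=t-2L}^{t-1}n_r\le\sum_{r=t-2L}^{t-1}\left(1+\binom{n_r}2\right)\le2L+\binom k2\le3L.$$

By (A.8), at most $3L\tau$ pairs $(i,r)$ with $t-L\le r<t$ have $d_{w_i,r}\ne1$. For these times, $\zeta_t\le\zeta_r\le2\zeta_t$. Using (A.6) and (A.9), we obtain

$$\sum_is_i(t)\ge(-4kC_\tau+0.96kL-12L\tau)\,\zeta_t>0.\qquad∎$$

The templates $\mathsf V$ and $\mathsf F$ disagree about $y_+$ and $y_-$. This holds their score difference at order $1/\Delta$.

**Lemma A.7.** *At every regular time, $m_t=s_{y_+}(t)-s_{y_-}(t)$ satisfies*

$$\min\{1/\Delta,\nu Z_t/2\}-C_\tau\nu\zeta_t\le m_t\le20/\Delta+C_\tau\nu\zeta_t.$$

*Proof.* We use induction. The bounds imply $|m_t|\le10^{-3}$. For $t\ge1$, (A.4) places $z_1$ and $z_2$ at least $0.9\zeta_0$ below $y_\pm$. Abbreviate the subscripts $y_\pm$ to $\pm$. Since $R$ and $\Delta\zeta_0$ are large, both $\mathsf V$ and $\mathsf F$ have

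$$0.3\le a_\pm\le0.51,\qquad p_++p_-\ge0.99.$$

In each template, $a_+-a_-=\tilde a\,m_t$ for some $\tilde a\in[0.3,0.51]$, and $p_+-p_-=(p_++p_-)\tanh(\tilde a\Delta m_t/2)$. By (A.1), up to an error of at most $0.002$,

$$g_+-g_-=\begin{cases}a_+(p_+-p_-)&\text{in }\mathsf V,\\a_+(p_+-p_--1)&\text{in }\mathsf F.\end{cases}$$

If $m_t<1/\Delta$, then $p_+-p_-\le0.26$ in both templates, so $f_v\ge\nu N_2/20$. If $m_t>20/\Delta$, then $p_+-p_-\ge0.9$ in both, so $f_v\le-\nu N_2/20$. At all times, $|f_v|\le4\nu N_2$.

After $\tau$ consecutive times in either range, $\mu_v$ has the corresponding sign and $|\mu_v|\ge\nu N_2/40>J$. The increment of $m$ is within $\nu\zeta_t$ of $2\nu\zeta_td_{v,t}$. Apply Lemma A.3, with steps $\nu\zeta_t$, to $20/\Delta-m_t$ and to $m_t-\min\{1/\Delta,\nu Z_t/2\}$. This closes the induction. ∎

**Proof of Theorem 1.** We show that $f_{u,t}>\Lambda|f_{q,t}|$ at every regular time. Summing over past times then gives $\mu_{u,t}>\Lambda|\mu_{q,t}|$. Hence $d_{u,t}=1$, and all times are regular by induction.

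If $\Delta\zeta_t\ge\Gamma$, Lemmas A.4–A.6 give

$$f_u\ge\frac{N_1}{4000k}-6N_2-4>3\Lambda\ge\Lambda|f_q|.$$

If $\Delta\zeta_t<\Gamma$, then $t\ge1$, and (A.3) gives

$$Z_t\ge\frac{(t+1)\zeta_t}2=\frac{\sigma^2\eta_0^2}{2\zeta_t}\ge2\log\Delta.$$

Lemma A.7 and the choice of $\nu$ yield $1/(2\Delta)\le s_{y_+}-s_{y_-}\le21/\Delta$. In $\mathsf F$, the correct token therefore has the largest weight, and $p_-\ge c$. It follows that

$$\xi\ge p_-(a_+-a_-)\ge\frac c\Delta,\qquad g_{z_1}^{\mathsf F}\ge a_{z_1}\xi\ge\frac c\Delta e^{-1.1Z_t}.$$

On the other hand, $|g_{z_2}^{\mathsf V}|\le2e^{-1.9Z_t}$ by (A.4). Lemma A.4 applies with $\Delta\eta_t\le\Gamma/\sigma$, and $\sum_i\theta_i\Phi_i\ge0$ by Lemma A.5. For large $\Delta$, we conclude that

$$f_u-\Lambda|f_q|\ge e^{-1.1Z_t}\bigl(c\Delta^{-1}-Ce^{-0.8Z_t}\bigr)\ge e^{-1.1Z_t}\bigl(c\Delta^{-1}-C\Delta^{-1.6}\bigr)>0.$$

Thus (A.4) holds for all $t$. In every copy of $\mathsf V$, the correct token lies at least $Z_t=\sigma S_t$ below $y_+$. Since $\|W_t\|_{\rm op}\le S_t$, this proves (i). It also gives $a_{z_2}\le e^{-Z_t}$.

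In $\mathsf V$, we have $a_q\to0$ as well, so $\liminf\kappa\ge1/2$. Lemma A.1(3) gives $\liminf\ell\ge\Delta/2$. The same lemma and Assumption 2 give $\mathcal L(0)\le\log K$, which completes (ii). ∎

### A.3 Convergence: proof of Theorem 2

In this subsection, $\|\cdot\|$ is the spectral norm for Muon or the Frobenius norm for Frobenius updates. Its dual is $\|\cdot\|'$, and $\gamma$ and $\operatorname{gap}$ refer to the chosen norm. Put

$$G=-\frac{\nabla\mathcal L}\Delta=\frac1N\sum_{(n,x)\in\mathcal I}g_{n,x}A_{n,x},\qquad\bar H=\frac1N\sum_nH_n,\qquad\kappa(W)=\max_n\kappa_n,$$

and use the subscript $t$ for evaluation at $W_t$. Let

$$\widehat M_t=\frac{1-\beta}{1-\beta^{t+1}}\sum_{r\le t}\beta^rG_{t-r}.$$

Both methods have $W_{t+1}=W_t+\eta_tD_t$, with $\|D_t\|\le1$ and $\langle\widehat M_t,D_t\rangle=\|\widehat M_t\|'$.

Moving $W$ by a distance $r$ changes each score by at most $r$, and hence each attention weight by at most $r/2$. In particular, $\kappa$ is $1$-Lipschitz.

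**Lemma A.8.** *There is $c_0>0$ such that, if $\Delta\ge1$ and $\Delta\eta_t\le c_0$, then*

$$\|\widehat M_t-G_t\|'\le C\Delta\eta_t\bar H_t,\qquad\mathcal L_{t+1}\le\mathcal L_t-\Delta\eta_t\bigl(\|G_t\|'-C\Delta\eta_t\bar H_t\bigr).$$

*Proof.* Let $r=\|W'-W\|$. Each $a_z$ changes by a factor within $e^{\pm2r}$, and each $p_z$ by a factor within $e^{\pm\Delta r}$. For $x\ne x^\star$,

$$g_x=a_xp_x+\sum_{z\ne x^\star}(a_xp_za_\star-a_xp_za_z).$$

These monomials have total absolute value at most $3a_xP$, and each changes by a factor within $e^{\pm5\Delta r}$. Since $\|A_{n,x}\|'=\sqrt2$ and $Pb\le H$,

$$\|G(W')-G(W)\|'\le5(e^{5\Delta r}-1)\bar H(W).\tag{A.10}$$

We have $S_t-S_{t-j}\le3j\eta_t$ for $j\le t$. Choose $c_0\le1$ with $\beta e^{15c_0}<1$. Then

$$\|\widehat M_t-G_t\|'\le5\bar H_t\sum_{j\ge0}\beta^j(e^{15j\Delta\eta_t}-1)\le C\Delta\eta_t\bar H_t.$$

Duality gives $\langle G_t,D_t\rangle\ge\|G_t\|'-2\|\widehat M_t-G_t\|'$. Integrating (A.10) along the step proves the loss bound. ∎

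**Lemma A.9.** *There are $c_1,c_2,\Delta_0>0$ with the following property. Let $\Delta\ge\Delta_0$ and $\eta_0\le1$, and let $t_1$ be the first time with $\Delta\eta_t\le c_1$. If $\kappa(W_{t_1})\le c_2$, then $\mathcal L_t\to\ell^\star$ and*

$$\operatorname{gap}(W_t)\le C\,\frac{\log\Delta+\Delta\eta_0^2(1+\log t)}{\eta_0\sqrt t}\qquad(t\ge1).$$

*Proof.* Let $V$ be a unit matrix of maximum margin, so $\gamma\le\langle V,A_{n,x}\rangle\le\sqrt2$. Lemma A.1 gives $g_x\ge-\kappa a_xP$ for $x\neq x^\star$ and $\sum_{x\ne x^\star}g_x=a_\star H$. Hence

$$\|G\|'\ge\langle G,V\rangle\ge\frac1N\sum_n(\gamma a_{n,\star}-\sqrt2\kappa_n)H_n.\tag{A.11}$$

Put $\delta=\gamma/(8K)$ and $c_2=\delta/(2N)$. If $\mathcal L\le\delta\Delta/N$, then $\kappa_n\le\delta$ and $a_{n,\star}\ge1/(2K)$ for all $n$, so $\|G\|'\ge2\delta\bar H$. By Lemma A.1(3), $W_{t_1}$ lies in this sublevel set for large $\Delta$. For small $c_1$, Lemma A.8 and induction give

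$$\mathcal L_{t+1}\le\mathcal L_t-\delta\eta_t\Delta\bar H_t\qquad(t\ge t_1).\tag{A.12}$$

The definition of $t_1$ also gives $t_1\le(\Delta\eta_0/c_1)^2$, and so

$$S_{t_1}\le2\Delta\eta_0^2/c_1.\tag{A.13}$$

The descent has three stages. First, $\Delta\bar H_t\ge\mathcal L_t-\ell^\star$ by Lemma A.1(4). Thus the loss falls below $1$ after an additional cumulative step of at most $C\log\Delta$.

Second, let $Y_t=\log(e^\Delta\mathcal L_t/K)\le\Delta$. The sample with the largest loss has $P\ge1-e^{-\mathcal L_t}\ge\mathcal L_t/2$. It also has $2\Delta b\ge Y_t$ by Lemma A.1(3). While $Y_t>1$, we therefore have $\Delta\bar H_t\ge\mathcal L_tY_t/(4N)$, and (A.12) gives

$$Y_{t+1}\le\Bigl(1-\frac{\delta\eta_t}{4N}\Bigr)Y_t.$$

Hence $Y_{t_2}\le1$ for some $t_2\ge t_1$ with $S_{t_2}\le S_{t_1}+C\log\Delta$.

Third, for $t\ge t_2$, let $E_t=e^\Delta(\mathcal L_t-\ell^\star)\in(0,eK]$. Lemma A.1(4) gives $b_n\le NE_t/\Delta\le1/2$, so $\kappa_n=0$. Lemma A.8, (A.11), and (A.12) yield

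$$E_{t+1}\le\bigl(1-\eta_t\max\{\delta,\ \gamma-CE_t-C\Delta\eta_t\}\bigr)E_t.$$

The first entry of the maximum shows that $E_t\to0$ and $\sum_{t\ge t_2}\eta_tE_t\le eK/\delta$. The second then gives

$$\log E_t\le C-\gamma(S_t-S_{t_2})+C\Delta\eta_0^2(1+\log t).$$

For a pair $(n,x)$ attaining $\rho(W_t)$, we have $ce^{-\rho(W_t)}\le a_{n,x}\le NE_t$. Together with (A.13), this gives

$$\rho(W_t)\ge\gamma S_t-B_t,\qquad B_t=C\bigl(\log\Delta+\Delta\eta_0^2(1+\log t)\bigr).$$

This also holds for $1\le t<t_2$, because $\rho(W_t)\ge-\sqrt2S_t$. If $B_t<\gamma S_t$, then $\|W_t\|\le S_t$ gives $\operatorname{gap}(W_t)\le B_t/S_t$. Otherwise, $\operatorname{gap}(W_t)\le2\sqrt2\le CB_t/S_t$. ∎

**Proof of Theorem 2.** Assumption 2 gives $\kappa(0)=0$. By (A.13), $\kappa(W_{t_1})\le2\Delta\eta_0^2/c_1\le c_2$ when $\Delta\eta_0^2$ is a small enough constant. Lemma A.9 proves (i), and it proves (ii) for $t\ge\Delta$. For $t<\Delta$, we have $\eta_0\sqrt t\le1$, and (ii) follows from $\operatorname{gap}\le2\sqrt2$. ∎

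### A.4 Iteration cost: proof of Theorem 3

Index the tokens by $\mathbb Z_3$, with $h(q)=q+1$. Besides the single token samples, include the following for each $q$:

- one *short* context $(q-1,q)$ with next token $q+1$;
- $600$ copies of the *long* context $(q-2,q-1,q)$ with next token $q-1$.

This dataset is prefix closed, and no context repeats a token. The order $q-2,\ q,\ q-1$ separates it for query $q$.

All iterates and gradients are circulant with zero column sums. Such a matrix is determined by the scores $s_j$ of $q-j$ under query $q$, and hence by $m_1=s_0-s_1$ and $m_2=s_2-s_0$. Its singular values are $0$ and, twice, $(m_1^2+m_1m_2+m_2^2)^{1/2}$. Thus $D_t=\widehat M_t/\|\widehat M_t\|_{\rm op}$ whenever $\widehat M_t\ne0$.

In this plane, the normalized margin is maximized only on the ray $m_1=m_2>0$. Let $\mathcal C_\iota=\{|m_2-m_1|\le\iota m_1\}$. By compactness, the gap is at least a positive constant outside $\mathcal C_{0.001}$. It suffices to find $t\ge c\Delta$ with $W_t\notin\mathcal C_{0.001}$.

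Suppose that $W\in\mathcal C_{0.1}$ and $\|W\|_{\rm op}\le1$. Then $m_1+m_2\le2/\sqrt3$, so all weights in a long context are at least $1/8$. There,

$$a_2-a_0=(1-a_1)\tanh(m_2/2)\le\tanh(m_1/2).$$

It follows that $P^{\rm short}\le2e^{-\Delta\tanh(m_1/2)}\le6P^{\rm long}$, and so $H^{\rm short}\le48H^{\rm long}$. Also, $g_0^{\rm long}\ge g_1^{\rm long}$, so $g_0^{\rm long}\ge H^{\rm long}/6$. Finally, $g_1^{\rm short}\le H^{\rm short}$. Therefore

$$(m_2-m_1)(G)=\frac3N\bigl(600\,g_0^{\rm long}-g_1^{\rm short}\bigr)\ge\frac{\bar H}{20},\qquad\|G\|_{\rm op}\le3\bar H.$$

By Lemma A.8, there is $c_3>0$ such that

$$W_t\in\mathcal C_{0.1},\quad\|W_t\|_{\rm op}\le1,\quad\Delta\eta_t\le c_3\quad\Longrightarrow\quad(m_2-m_1)(D_t)\ge\tfrac1{100}.\tag{A.14}$$

*Case 1: $\Delta\eta_0^2\le c_3/4$.* Consider the times with $1/2\le S_t\le1$. They satisfy $t\ge1/(16\eta_0^2)\ge c\Delta$ and $\Delta\eta_t\le4\Delta\eta_0^2\le c_3$. For large $\Delta$, the steps between the first and last of them sum to at least $1/4$.

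If all these iterates lay in $\mathcal C_{0.001}$, then $m_2-m_1$ would stay in $[-0.001,0.001]$. By (A.14), it would also increase by at least $1/400$, which is a contradiction.

*Case 2: $\Delta\eta_0^2>c_3/4$.* At zero, $g_1^{\rm short}=1/4$ and $g_0^{\rm long}=g_1^{\rm long}=1/9$. Hence $G_0$ has $(m_1,m_2)=(1/2,\,799/4)/N$, independently of $\Delta$. Fix a small closed disc about $G_0$ such that the cone it generates meets $\mathcal C_{0.1}$ only at zero and satisfies $\rho\ge c\|\cdot\|_{\rm op}$.

The momentum $\widehat M_t$ is a positive multiple of $\sum_{r\le t}\beta^{-r}G_r$. We show that this sum stays in the disc for $t\le c\Delta$. If it does so before time $t$, then $\rho(W_r)\ge cS_r\ge c\sqrt{r/\Delta}$ for $1\le r\le t$. Each context then has $a_\star-a_z\ge c_4\sqrt{r/\Delta}$ for all $z\ne x^\star$, so $\|G_r\|_{\rm op}\le6e^{-c_4\sqrt{\Delta r}}$.

For $r\le c\Delta$ with $c$ small, we have $\beta^{-r}\le e^{c_4\sqrt{\Delta r}/2}$. Thus

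$$\sum_{r=1}^t\beta^{-r}\|G_r\|_{\rm op}\le6\sum_{r\ge1}e^{-c_4\sqrt{\Delta r}/2},$$

which is smaller than the radius for large $\Delta$. This closes the induction. At $t=\lfloor c\Delta\rfloor$, the iterate is a nonzero element of the cone, and so it lies outside $\mathcal C_{0.001}$. ∎

## B Convergence of Frobenius Norm Updates

We use a distance argument of the kind known from the relaxation method (Motzkin and Schoenberg, 1954).

**Proof of Theorem 4.** By Lemma A.9, it suffices to show that $\kappa(W_t)\le c_2$ for all $t$. The functions $\lambda_{n,x}=\log(a_{n,x}/a_{n,\star})$, for $(n,x)\in\mathcal I$, are affine in $W$. The set on which they are all nonpositive is a convex polyhedron containing zero.

Let $U(W)$ be the vector from $W$ to its projection on this polyhedron, and put $d(W)=\|U(W)\|_F$. The map $U$ is $1$-Lipschitz, and $\kappa\le d$. Moreover,

$$\langle U,A_{n,x}\rangle\ge\lambda_{n,x},\qquad|\langle U,A_{n,x}\rangle|\le\sqrt2d.$$

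Suppose that $d>0$. Moving along a unit maximum margin matrix shows that $\max\lambda_{n,x}\ge\gamma_Fd$. The maximizing pair has $a_{n,x},p_{n,x}\ge1/K$. Every pair with $\lambda_x<0$ has

$$a_xp_x|\lambda_x|\le p_x(a_\star-a_x)\le1/\Delta.$$

Lemma A.1(2) gives $|\xi|\le d+K/\Delta$. Using $g_x=a_xp_x+a_x\xi$, we obtain

$$\Bigl\langle G,\frac Ud\Bigr\rangle\ge\frac{\gamma_F}{NK^2}-\frac K{\Delta d}-\sqrt2\Bigl(d+\frac K\Delta\Bigr).$$

Put $c_5=\gamma_F/(2NK^2)$ and $d_0=\min\{c_5/4,c_2\}$. For large $\Delta$, the right side is at least $c_5$ whenever $d_0/4\le d\le d_0$.

We prove that $d(W_t)\le d_0$ by induction, taking $\eta_0$ small independently of $\Delta$. If $d(W_t)\le d_0/2$, the next step preserves the bound.

Otherwise, fix $\tau\ge1$ with $3\beta^\tau/(1-\beta)\le c_5/4$, and write $u_t=U(W_t)/d(W_t)$. For $r<\tau$ with $r\le t$, we have

$$d_0/4\le d(W_{t-r})\le d_0,\qquad\|u_{t-r}-u_t\|_F\le4\tau\eta_0/d_0.$$

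Since $\|G\|_F\le3$, this gives $\langle G_{t-r},u_t\rangle\ge c_5/2$ for small $\eta_0$. The older gradients contribute at most $c_5/4$ in absolute value to $\sum_r\beta^r\langle G_{t-r},u_t\rangle$. Hence $\langle D_t,u_t\rangle\ge c_6:=c_5(1-\beta)/12$, and

$$d(W_{t+1})^2\le d(W_t)^2-2c_6\eta_td(W_t)+\eta_t^2\le d(W_t)^2$$

whenever $\eta_0\le c_6d_0$. This closes the induction. ∎
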